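# Unimprovable Prediction Algorithms for Binary Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary prediction game has a universal algorithm, and hence a predictive complexity, exactly when it is mixable. We ask whether a non-mixable game at least has an unimprovable algorithm: a superloss process that is minimal, rather than least, up to an additive constant. For convex games, bounded or not, it never does. In the absolute-loss game every process can even be improved by almost $\sqrt n$ on infinitely many strings, where $n$ is the length, at a cost of at most 1 on the others. In contrast, the simple prediction game, like every non-trivial game with finitely many predictions, has infinitely many incomparable minimal processes.

## 1 Introduction

A predictor reads a binary sequence, forecasts each bit before seeing it, and pays according to a loss function. Call one predictor *better* than another if its total loss is never larger by more than a constant and is sometimes smaller by arbitrarily much. This paper is about predictors for which no better one exists.

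For the logarithmic loss, Levin's a priori semimeasure [ZL70] is such a predictor, since it is at least as good as all others. Vovk and Watkins [VW98] extended the construction to all mixable games, replacing semimeasures by superloss processes. After the negative results of [KVV01, KV02], Kalnishkan, Vovk and Vyugin [KVV04] proved that mixability is also necessary for a universal process to exist. Substitutes for non-mixable games have been obtained by replacing the additive constant with a growing term [KV02, KV08].

We keep the constant and instead replace "best" by "unimprovable", which is the decision-theoretic notion of admissibility. Ryabko [Rya16] studied admissibility for asymptotic average logarithmic loss without computability constraints. We know of no earlier treatment for superloss processes.

We answer the question for all convex games and all finite games, and the two answers are opposite. These classes contain the standard examples; games belonging to neither are not classified here.

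## 2 Preliminaries

### 2.1 Games

Let $\mathbb B=\{0,1\}$, and let $\Lambda$ be the empty string. We identify a prediction $\gamma$ with the pair $(\gamma_0,\gamma_1)\in[0,+\infty]^2$ of its losses on the two outcomes. A *superprediction* is a pair that is coordinatewise at least some prediction. We use the normalization of [KVV04, Appendix A]: the set of superpredictions is the closure of its non-empty real part. **The letter $S$ denotes this real part.**

The game is *convex* if $S$ is convex. It is *mixable* if, for some $\eta>0$, the image of the set of superpredictions under $s\mapsto(e^{-\eta s_0},e^{-\eta s_1})$ is convex. It is *finite* if there are finitely many predictions and all losses are finite. A finite game is *trivial* if one prediction is best for both outcomes.

The *absolute-loss game*, with predictions $(t,1-t)$ for $t\in[0,1]$, is convex. The *simple prediction game*, with predictions $(0,1)$ and $(1,0)$, is finite. Neither is mixable. All games are assumed computable in the sense of Sect. 5.

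### 2.2 Minimal Superloss Processes

A *strategy* $\pi$ assigns a prediction to each string, not necessarily computably. Its total loss on $x$ is $\mathrm{Loss}_\pi(x)$.

A *superloss process* is an upper semicomputable $L:\mathbb B^*\to[0,+\infty]$ such that $L(\Lambda)=0$ and each $x$ has a superprediction $s$ with $L(x\omega)\ge L(x)+s_\omega$ for $\omega=0,1$.

Write $L'\preceq L$ if $L'\le L+C$ for a constant $C$. A superloss process $L$ is *universal* if $L\preceq L'$ for every superloss process $L'$. It is *minimal* if $L\preceq L'$ for every superloss process $L'\preceq L$.

**Lemma 1.** *A minimal superloss process is real-valued.*

*Proof.* Take an integer $H$ with $(H,H)\in S$, and any $n$. Put $L'(x)=H|x|$ for $|x|\le n$ and $L'(x)=L(x)+H(n+1)$ otherwise. This is a superloss process with $L'\preceq L$. Hence $L\preceq L'$, and $L$ is finite up to length $n$. □

## 3 The Results and the Ideas behind Them

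**Theorem 1.** *A convex game has a minimal superloss process if and only if it is mixable.*

For convex games this strengthens the criterion of [KVV04]: either one process is the best, or every process can be bettered. For the absolute loss the improvement can be quantified.

**Theorem 2.** *Let $L$ be a real-valued superloss process for the absolute-loss game, and let $\varepsilon>0$. There is a superloss process $L'\le L+1$ such that $L'(x)\le L(x)-|x|^{1/2-\varepsilon}$ for infinitely many $x$. The number $1/2$ cannot be increased.*

Allowing only the two extreme predictions reverses the answer.

**Theorem 3.** *Every finite game has a minimal superloss process. Every non-trivial finite game has infinitely many pairwise incomparable ones.*

**Theorem 4.** *In the simple prediction game, no minimal $L$ satisfies $L\preceq\mathrm{Loss}_\pi$ for a computable strategy $\pi$.*

To see the idea of Theorems 1 and 2, take the absolute-loss game and $m$ blocks of length $\ell$. Consider the $2^m$ experts that predict a constant bit in each block. Any $L$ loses of order $m\sqrt\ell$ to one of them on some string. For a *given* expert such a gap is a large deviation, and insurance against it is cheap. But we cannot afford to insure against all the experts, and we do not know which to choose, since $L$ is only semicomputable.

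For each expert we therefore try to close the gap without increasing $L$ anywhere. If all the attempts succeed, their average improves $L$. If one fails, the failure is detected in finite time and identifies an expert worth insuring against.

For Theorem 3 we build $L$ by following each rival process to within a constant. When this becomes too expensive, we commit to a finite strategy that the rival cannot follow. Such a strategy exists because, in a finite game, each essential deviation by the rival can be punished by a fixed amount.

The proofs are in Appendices A–E.

## 4 Targets

In this section and in Appendices A–C the game is convex.

### 4.1 Definitions

For $v\in\mathbb R^2$ put
$$\varphi(v)=\max\{u:(v_0-u,v_1-u)\in S\}.$$
This function is continuous and non-decreasing.

A *tree* is a finite non-empty prefix-closed set of strings in which each node has two children or none. A *process* on a tree is a real function $X$ with $(X(x0)-X(x),X(x1)-X(x))\in S$ at all internal nodes. A *target* is a real function $G$ on the leaves.

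Let $X[G]$ be the largest process $Y\le X$ with $Y\le G$ on the leaves. It equals $\min(X,G)$ on the leaves, and elsewhere
$$Y(x)=\min\bigl(X(x),\varphi(Y(x0),Y(x1))\bigr).\tag{1}$$

A *Bayes pair* $(d,p)$ consists of $p\in[0,1]$ and a point $d$ minimizing $(1-p)d_0+pd_1$ over $S$. By convexity, each boundary point of $S$ belongs to a Bayes pair.

A *Bayes rule* assigns a Bayes pair to each internal node. Its points $d$ define a cumulative loss, $\mathrm{Loss}$. Its numbers $p$, read as conditional probabilities of 1, define a distribution $Q$ on the leaves. A target $G$ is *$\delta$-rare* if $Q\{\mathrm{Loss}\ge G\}\le\delta$ for every Bayes rule.

### 4.2 Local Improvements

Part (a) of the next lemma provides the insurance. It is in the spirit of algorithms with constant regret to one distinguished benchmark [EKMW08].

**Lemma 2.** *Let $X$ be a process with $X(\Lambda)\le b$, where $b\ge1$.*

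*(a) If $G$ is $\delta$-rare and $k>0$, then $Y=X[\max(X-k,G+b)]$ satisfies $Y(\Lambda)\ge X(\Lambda)-k\delta$. For any $G$, we have $Y=X-k$ at the leaves where $X\ge G+b+k$.*

*(b) If $X[G_i](\Lambda)\ge0$ for $i=1,\dots,N$, then*
$$Y=\Bigl(1-\frac1b\Bigr)X+\frac1{bN}\sum_iX[G_i]$$
*is a process with $Y\le X$ and $Y(\Lambda)\ge X(\Lambda)-1$. On the leaves, $X-Y\ge(X-G_i)/(bN)$ for each $i$.*

*Proof.* Part (b) follows from convexity and $X[G_i]\le X$. The last claim of (a) holds by definition.

For the first claim, consider an internal node where $Y<X$. By (1), the increments of $Y$ there form a boundary point of $S$. Complete it to a Bayes pair, and assign arbitrary Bayes pairs to the other internal nodes.

Let $\tau$ be the first node of a $Q$-random path that is a leaf or has $Y=X$. Until $\tau$ the difference $X-Y$ is a submartingale, so
$$X(\Lambda)-Y(\Lambda)\le\mathbf E(X-Y)(\tau).$$
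The quantity $(X-Y)(\tau)$ is at most $k$. If it is positive, then $\tau$ is a leaf with $Y(\tau)\ge G(\tau)+b$, and $\mathrm{Loss}(\tau)=Y(\tau)-Y(\Lambda)\ge G(\tau)$. This has probability at most $\delta$. □

For a real-valued superloss process $L$, put $L_j(x)=L(0^j1x)$. Improvements of different $L_j$ can be combined without adding up their costs.

**Lemma 3.** *Suppose that for each $j$ in an enumerable set we can compute a tree $T_j$ and semicompute from above a process $Y_j\le L_j$ on $T_j$ with $Y_j(\Lambda)\ge L_j(\Lambda)-1$. Then there is a superloss process $L'\le L+1$ with $L'(0^j1x)=Y_j(x)+1$ for these $j$ and all $x\in T_j$.*

*Proof.* Put $L'=L$ on the strings $0^n$, and $L'=L+1$ on all remaining strings. Inside $T_j$ the increments are those of $Y_j$. Everywhere else they are at least those of $L$. To semicompute $L'(0^j1x)$, approximate $L+1$, and also use $Y_j+1$ once $j$ has been enumerated. □

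Call a target $G$ *exposed at $j$* if $L_j[G](\Lambda)<0$. In that case $L_j>G$ at some leaf, since otherwise $L_j[G]=L_j\ge0$.

### 4.3 Rare Targets in Non-Mixable Games

Non-mixability is used only through the following statement, proved in Appendix C.

**Proposition 1.** *Let the game be convex and non-mixable, and let $\delta,r>0$. There are a tree and $\delta$-rare targets $G_1,\dots,G_N$ on it such that every process $X$ with $X(\Lambda)\ge0$ satisfies $X\ge G_i+rN$ for some $i$ at some leaf.*

## 5 Computability

We assume that $\varphi$ is computable and, for finite games, that the losses are computable. All arguments relativize to an oracle attached to the game. The assumption makes the interior of $S$ effectively open, which is what the existence proof in [KVV04, Appendix F] requires. We need no information about derivatives of the boundary of $S$.

Two consequences will be used.

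First, for rational targets and parameters, recursion (1) and both constructions of Lemma 2 are computable and non-decreasing in the values of $X$. They therefore preserve upper semicomputability. In particular, being exposed is semidecidable.

Second, the processes on a given tree with values in $[0,Z]$ and $X(\Lambda)\le b$, for integers $Z$ and $b$, form an effectively compact set. It is therefore semidecidable whether a strict inequality between computable functions holds throughout this set.

## References

[BST10] L. Bienvenu, F. Stephan, J. Teutsch. How powerful are integer-valued martingales? arXiv:1004.0838.

[CB+97] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, M. K. Warmuth. How to use expert advice. *J. ACM*, 44:427–485, 1997.

[EKMW08] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

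[KV02] Y. Kalnishkan, M. V. Vyugin. On the absence of predictive complexity for some games. *ALT 2002*.

[KV08] Y. Kalnishkan, M. V. Vyugin. The weak aggregating algorithm and weak mixability. *J. Comput. System Sci.*, 74:1228–1244, 2008.

[KVV01] Y. Kalnishkan, M. V. Vyugin, V. Vovk. Loss functions, complexities, and the Legendre transformation. *ALT 2001*.

[KVV04] Y. Kalnishkan, V. Vovk, M. V. Vyugin. A criterion for the existence of predictive complexity for binary games. Report CLRC-TR-04-04, Royal Holloway, 2004.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2:285–318, 1988.

[Per13] R. Peretz. Effective martingales with restricted wagers. arXiv:1301.7465.

[Rya16] D. Ryabko. Universality of Bayesian mixture predictors. arXiv:1610.08249.

[VW98] V. Vovk, C. J. H. C. Watkins. Universal portfolio selection. *COLT 1998*.

[ZL70] A. K. Zvonkin, L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Math. Surveys*, 25:83–124, 1970.

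## Appendix A: Proof of Theorem 2

Assume that $\varepsilon<1/2$ is rational. If $L(0^j1)>j$ for infinitely many $j$, take $L'(0^j)=0$, $L'(0^j1)=1$, and $L'=L+1$ elsewhere. Otherwise Lemma 2 applies to $L_j$ with $b=j$ for all large $j$, and we consider only such $j$.

Put $\ell=4^j$, $q=\lceil\varepsilon j\rceil$ and $t=\lceil128/\varepsilon\rceil$. For $v\in\mathbb B^m$, let $E_v$ be the loss on $\mathbb B^{m\ell}$ of the expert that predicts the $i$th bit of $v$ throughout the $i$th block of length $\ell$. Put
$$G_v=E_v+m2^j/4.$$

On a uniformly random block, any process grows by at least $\ell/2$ on average. The better constant bit loses at most $\ell/2-\sqrt{\ell/8}\le\ell/2-2^j/3$ on average. Applying this to $q$ successive blocks gives:

(∗) If $L_j\ge G_v$ at some leaf, then $L_j\ge G_{vv'}+q2^j/12$ at some leaf for some $v'\in\mathbb B^q$.

For each $j$ start with $v^0=\Lambda$. Given $v^i$, search for an extension $v^{i+1}$ by $q$ bits whose target is exposed at $j$. The set $J_i$ of those $j$ for which $v^i$ is found is enumerable. For $j\in J_i$ we have $L_j\ge G_{v^i}$ at some leaf. Take the largest $i\le t$ for which $J_i$ is infinite.

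*Suppose $i<t$.* For all but finitely many $j\in J_i$, none of the $2^q$ extensions is exposed. By (∗) and Lemma 2(b), we can improve $L_j$ at some leaf by
$$\frac{q2^j}{12j2^q}\ge\frac{\varepsilon}{24}\,2^{(1-\varepsilon)j}.$$

*Suppose $i=t$.* Then $v=v^t$ has length $m\ge128j$. Under any Bayes rule, $\mathrm{Loss}-E_v$ is a supermartingale with increments almost surely in $[-1,1]$. By the Hoeffding–Azuma inequality, $G=E_v+m2^j/8$ is $e^{-m/128}$-rare, hence $2^{-j}$-rare. At some leaf $L_j\ge G+m2^j/8\ge G+j+2^j$. Lemma 2(a) with $k=2^j$ improves $L_j$ there by $2^j$.

In both cases the cost at the root is at most 1, and the strings have length $O(j4^j)$. Lemma 3 gives the required $L'$.

The exponent cannot exceed $1/2$ because of the known weak complexity for this game (cf. [KV02, KV08]), whose construction we recall. Take an effective list $L^1,L^2,\dots$ of superloss processes such that every superloss process is $\succeq$ one of them [KVV04, Appendix F]. Put $K(\Lambda)=0$ and, for $|x|=n\ge1$,
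$$K(x)=\sqrt n\Bigl(\tfrac14-\ln\sum_i2^{-i}e^{-L^i(x)/\sqrt n}\Bigr).$$
Hoeffding's lemma and the monotonicity of power means show that $K$ is a superloss process. It satisfies $K\le L'+O(\sqrt n)$ for every superloss process $L'$. □

## Appendix B: Proof of Theorem 1

A mixable game has a universal process [VW98, KVV04], and this process is minimal. Suppose now that a convex non-mixable game has a minimal process $L$. By Lemma 1 it is real-valued.

For each $j\ge1$ compute an integer $b\ge\max(1,L_j(\Lambda))$. Search for a tree $T$, an integer $Z$ with $L_j<Z$ on $T$, and rational targets $G_1,\dots,G_N$ such that every process $X:T\to[0,Z]$ with $X(\Lambda)\le b$ satisfies:

1. $X[\max(X-j,G_i+b)](\Lambda)>X(\Lambda)-1$ for every $i$;
2. $X>G_i+b+j+jbN$ for some $i$ at some leaf.

These conditions are semidecidable by Sect. 5. To see that the search ends, apply Proposition 1 with $\delta=1/(2j)$ and $r=jb+b+j+2$. Round the targets up to integers, which preserves rarity, and use Lemma 2(a).

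Let $J$ be the enumerable set of $j$ at which some $G_i+b+j$ is exposed.

If $J$ is infinite, take for $j\in J$ the first such $i$ found, and put $Y_j=L_j[\max(L_j-j,G_i+b)]$. By condition 1 the cost at the root is less than 1. By exposure, $Y_j=L_j-j$ at some leaf.

If $J$ is finite, apply Lemma 2(b) to the targets $G_i+b+j$ for each $j\notin J$. By condition 2, the resulting $Y_j$ is below $L_j-j$ at some leaf.

In either case Lemma 3 gives $L'\le L+1$ with $L-L'$ unbounded, contradicting minimality. □

## Appendix C: Proof of Proposition 1

**Blocks and lotteries.** A *lottery* is a random variable $\zeta=d_\omega-a_\omega$, where $(d,p)$ is a Bayes pair, $a\in S$, and $\Pr\{\omega=1\}=p$. We write $(\zeta_0,\zeta_1)$ for its values. Always $\mathbf E\zeta\le0$.

We use the standard random-outcome lower bound for experts (cf. [CB+97]). Choose a Bayes pair $(c,p)$, a point $c'\in S$, and a tree called a *block*. Let $\mu$ be the expected positive part of the loss of $c$ minus the loss of $c'$ over one block, with independent Bernoulli($p$) outcomes.

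Concatenate $m$ blocks, and take the $N=2^m$ experts that use either $c$ or $c'$ throughout each block. A process with $X(\Lambda)\ge0$ has expected final value at least the expected loss of $c$. It therefore exceeds the best expert by at least $m\mu$ at some leaf.

Let $G_i$ be the loss of the $i$th expert plus $\theta$, where $\theta\le m\mu/2$. Then $X\ge G_i+\theta$ for some $i$ at some leaf. The loss of a Bayes rule minus that of an expert is a sum of successive lotteries with $a\in\{c,c'\}$. It thus suffices to achieve
$$Q\Bigl\{\sum\zeta\ge\theta\Bigr\}\le\delta\tag{2}$$
for all Bayes rules and experts, **with $m$ fixed and $\theta$ arbitrarily large**.

**The boundary of $S$.** Write $o=p/(1-p)$ for the odds. If $d,d'$ belong to Bayes pairs with finite odds $o>o'$, their optimality gives
$$0\le o'(d'_1-d_1)\le d_0-d'_0\le o(d'_1-d_1).$$
For $k\ge0$ fix a Bayes point $c^k$ for the odds $2^{-k}$. Put $\Delta_k=c^{k+1}_1-c^k_1$ and $w_k=2^{-k}\Delta_k$. Then
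$$w_k/2\le c^k_0-c^{k+1}_0\le w_k,$$
so $\sum w_k<\infty$.

A Bayes pair has *index* $l\ge1$ if $2^{-l-1}<o\le2^{-l}$. In that case $d_0\le c_0^{l-1}$ and $d_1\le c_1^{l+1}$. Fix $H$ with $(H,H)\in S$, so that $\mathbf Ed_\omega\le H$ for all Bayes pairs.

### The case of bounded $\Delta_k$

Suppose that $B\ge1$ bounds $H$, $c_1^0$ and all $\Delta_k$, both for the game and for the game with the outcomes exchanged.

*Claim. There are $K,\eta_0>0$ such that every lottery satisfies $|\zeta|\le K$ or $\mathbf Ee^{\eta_0\zeta}\le1$.*

By symmetry let $o\le1$; the case $o=0$ is trivial. We first show that $\zeta_0\le8Bo$. For $o>1/2$ this follows from $d_0\le2H$. For index $l$ we have $a_0\ge\lim_hc_0^h$, so $\zeta_0\le\sum_{h\ge l-1}w_h\le8Bo$.

If $\zeta_1\le-16B$, then $\zeta$ is dominated by the variable with values $(8Bo,-16B)$. Its mean is $-8Bp$ and its second moment is at most $320B^2p$. Since $e^t\le1+t+t^2$ for $t\le1$, we get $\mathbf Ee^{\eta\zeta}\le1$ for $\eta\le1/(40B)$.

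Next let $\zeta_1\ge4B$. Then $p\le1/4$, so the pair has an index $l$, and $\zeta_1\le(l+2)B$. The integer $i=\lfloor\zeta_1/(2B)\rfloor-1$ lies in $[1,l]$, and
$$c_1^{l-i}-a_1\ge\zeta_1-(i+1)B\ge B.$$
Optimality of $c^{l-i}$ gives $a_0\ge c_0^{l-i}+2^{i-l}B$. Hence $\zeta_0\le-2^ioB$, where $2^io\le1$. For $\eta\le1/(4B)$,
$$1-e^{\eta\zeta_0}\ge\tfrac12\eta Bo\,2^i,\qquad o(e^{\eta\zeta_1}-1)\le2\eta Bo\,(i+2)e^{(i+2)/2}.$$
Since $\sqrt e<2$, it follows that $\mathbf Ee^{\eta\zeta}\le1$ whenever $\zeta_1\ge K_1$, for a constant $K_1\ge16B$.

Finally, if $|\zeta_1|<K_1$ and $\zeta_0\le-2K_1$, then $\mathbf Ee^{\eta\zeta}\le(e^{\eta K_1}+e^{-2\eta K_1})/2\le1$ for small $\eta$. The claim follows with $K=2K_1$.

For every $\eta>0$, some lottery has $\mathbf Ee^{\eta\zeta}>1$. Indeed, suppose not, and let $v\in\mathbb R^2\setminus S$. Some $d=v+(t,t)$ with $t>0$ belongs to a Bayes pair. The linear function $z\mapsto\mathbf E(e^{\eta d_\omega}z_\omega)$ is then at most 1 on $e^{-\eta S}$ and exceeds 1 at $e^{-\eta v}$. Thus $e^{-\eta S}$ is an intersection of half-planes with the open quadrant, and the game is mixable.

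Take a small $\eta\le\min(\eta_0,1/(2K))$, and let $g$ be the supremum of $\eta\mathbf E\zeta+\eta^2\mathbf E\zeta^2$ over lotteries with $|\zeta|\le K$. By Jensen's inequality the other lotteries satisfy $\mathbf Ee^{\eta'\zeta}\le1$ for all $0<\eta'\le\eta_0$. Hence $g>0$.

Choose a lottery $\xi=c_\omega-c'_\omega$ with $|\xi|\le K$ that attains at least $g/2$, and put $\sigma^2=\mathbf E\xi^2$. Then $\eta^2\sigma^2\ge g/2$ and $|\mathbf E\xi|\le\eta\sigma^2$. Let the block be the full tree of depth $\ell=\lceil(\eta\sigma)^{-2}\rceil\le4/g$.

A sum of $\ell$ independent copies of $\xi$ has mean at least $-2/\eta$ and variance at least $3/(4\eta^2)$. As in [KVV04], we apply the Berry–Esseen inequality; its error here is $O(K\eta)$. For small $\eta$, the sum is at least $1/\eta$ with probability at least $\kappa=\Phi(-4)$, where $\Phi$ is the standard normal distribution function. So we may take $\theta=\kappa m/(2\eta)$.

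Put $\varepsilon=\kappa/16$. Since $\varepsilon\mathbf E\zeta\le\varepsilon^2\mathbf E\zeta$, every lottery satisfies $\mathbf Ee^{\varepsilon\eta\zeta}\le1+\varepsilon^2g$. The probability in (2) is therefore at most
$$e^{-\varepsilon\eta\theta}(1+\varepsilon^2g)^{m\ell}\le e^{-\varepsilon\kappa m/2+4\varepsilon^2m}=e^{-\kappa^2m/64}.$$
Choose $m$ to make this at most $\delta$, and let $\eta\to0$.

### The case of unbounded $\Delta_k$

After exchanging the outcomes if necessary, suppose that $\Delta_k$ is unbounded. For $D=1,2,\dots$, let $k$ maximize $w_k$ subject to $\Delta_k\ge D$. Write $\Delta=\Delta_k$, $w=w_k$ and $\ell=2^k$, so that $\ell w=\Delta$. By the choice of $k$,
$$\Delta_h\le\Delta\quad(h\le k),\qquad v_h:=w_{k+h}/w\le1\quad(h\ge0).$$
Both $k$ and $\Delta$ tend to infinity with $D$. Pass to a subsequence along which each $v_h$ converges to some $v_h^*$.

Take $c=c^k$, with odds $2^{-k}$, and $c'=c^{k+1}$. Let a block end at its first 1 or after $\ell$ steps. It consists of $\ell$ zeros with probability at least $1/e$, so $\mu\ge\ell w/(2e)\ge\Delta/6$. Take $\theta=m\Delta/12$. A path has at most $m\ell$ steps and at most $m$ ones. In particular, $\mathbf E\sum p\le m$ under every Bayes rule.

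Fix a small $\varepsilon>0$. According as $\sum v_h^*$ converges or diverges, choose $A_0$ with
$$\text{(i)}\ \sum_{h\ge A_0}v^*_h<\varepsilon\qquad\text{or}\qquad\text{(ii)}\ \sum_{1\le h<A_0}v_h^*>2/\varepsilon^2.$$
Choose $A\ge A_0+3$ with $2^{A_0-A}\le\varepsilon$. Put $m=\lceil4^A/\varepsilon\rceil$, and choose $A'>A$ with $m2^{-A'}\le\varepsilon$. For large $D$, the chosen inequality holds with $v_h$ in place of $v_h^*$ when the sum is restricted to $h<A'$.

We divide the steps of a Bayes rule into four types. The constants in $O(\cdot)$ below are absolute.

*Type 1: $o>1/2$.* Here $\mathbf E\zeta^+\le H\le3Hp$. By Markov's inequality these steps contribute $\theta/3$ or more with probability $O(H/\Delta)$.

*Type 2: index $l<k+A$.* Here $\zeta_1\le c_1^{k+A}-c_1^k\le2^A\Delta$ and $\zeta_0\le c_0^{l-1}-c_0^{k+1}\le8o\Delta$. Put $y=\max(\zeta_1,-8\Delta)$. Since $\mathbf E\zeta\le0$, the lottery is dominated by the variable with values $(-oy,y)$. This has mean zero and variance at most $2p4^A\Delta^2$. By Chebyshev's inequality these steps contribute $\theta/3$ or more with probability $O(4^A/m)=O(\varepsilon)$.

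*Type 3: index $k+i$, where $A\le i<A'$.* Here
$$\zeta_0\le-\frac w2\sum_{1\le h\le i-2}v_h,\qquad\mathbf E\zeta^+\le w\sum_{0\le h\le i}2^{h-i}v_h\le2w.$$

- In case (i), $\mathbf E\zeta^+\le2\varepsilon w$. The positive parts have total expectation at most $2\varepsilon m\Delta$.
- In case (ii), $\zeta_0\le-w/\varepsilon^2$. The positive parts of the first $\lfloor2\varepsilon m\ell\rfloor$ steps of this type have total expectation at most $4\varepsilon m\Delta$. If there are more such steps and $\ell\ge1/\varepsilon$, at least $\varepsilon m\ell$ of them have outcome 0. A positive total then requires $\sum\zeta^+\ge m\Delta/\varepsilon$, whereas $\mathbf E\sum\zeta^+\le2m\Delta$.

In both cases Markov's inequality shows that these steps contribute $\theta/3$ or more with probability $O(\varepsilon)$.

*Type 4: $o\le2^{-k-A'}$.* Here $\zeta_0\le0$. The probability that any such step has outcome 1 is at most $m2^{-A'}\le\varepsilon$.

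The probability in (2) is thus $O(\varepsilon+H/\Delta)$. Choose $\varepsilon$ small, which fixes $m$, and let $D\to\infty$. □

## Appendix D: Proof of Theorem 3

**Requests.** Let the integer $B\ge1$ bound all losses. Fix a rational $g>0$ such that unequal losses on the same outcome differ by at least $g$. The formula $\varphi(v)=\max_\gamma\min_\omega(v_\omega-\gamma_\omega)$ extends continuously to arguments equal to $+\infty$.

A *request* is a function $R:\mathbb B^*\to\mathbb R\cup\{+\infty\}$ that is finite at only finitely many strings. Put $U_R=+\infty$ on strings longer than all of these, and recursively
$$U_R(x)=\min\bigl(R(x),\varphi(U_R(x0),U_R(x1))\bigr),\qquad\operatorname{val}R=U_R(\Lambda).$$
This is a version of the mistake-bound recursion of [Lit88]. By induction, $\operatorname{val}R\ge b$ if and only if $b+\mathrm{Loss}_\pi\le R$ for some strategy $\pi$. For rational requests, $U_R$ is computable. Passing to the limit gives:

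(†) If $R^1\ge R^2\ge\cdots$ is a computable sequence of rational requests with $\operatorname{val}R^s\ge0$, then $\lim_sU_{R^s}$, reset to 0 at $\Lambda$, is a superloss process below every $R^s$.

**Blocking a rival.** The next lemma says that a rival $F$ that is expensive to follow can be made unable to follow us. Similar punishments of deviations are used for gamblers with discrete wagers [BST10, Per13].

**Lemma 4.** *Let $b,C\ge0$, $q=(b+C)/g$ and $D>(2q+1)B+b$. Suppose that requests $M,F,R$ satisfy*
$$\operatorname{val}M\ge b+D,\qquad R\ge\min(M,F+D),\qquad\operatorname{val}R=b.$$
*Then there is a request $P\le R$ with $\operatorname{val}P\ge b$ and $\operatorname{val}\min(F,P+C)<0$.*

*Proof.* Put $U=U_R$, and take a strategy $\sigma$ with $b+D+\mathrm{Loss}_\sigma\le M$. We define a strategy $\pi$ recursively so that $u:=b+\mathrm{Loss}_\pi\le U$.

At a string $x$, call $\gamma$ *safe* if $u(x)+\gamma_\omega\le U(x\omega)$ for all $\omega$. Safe predictions exist. Put
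$$W_x=\{\omega:U(x\omega)\le U(x)+B\}.$$
Only outcomes in $W_x$ can violate safety. Start with $\sigma(x)$ if it is safe, and with any safe prediction otherwise. Let $\pi(x)$ be a prediction that is no larger on $W_x$ and whose restriction to $W_x$ is coordinatewise minimal among all predictions. It is safe.

Let $n$ be the greatest length at which $R$ has a finite value. Put $P=u$ up to length $n$ and $P=+\infty$ beyond. Then $P\le R$ and $\operatorname{val}P\ge b$.

Suppose that a strategy $\alpha$ has $\mathrm{Loss}_\alpha\le\min(F,P+C)$. Consider the quantities
$$\text{slack}=U-u,\qquad\text{reserve}=b+D+\mathrm{Loss}_\sigma-u,\qquad\text{lag}=\mathrm{Loss}_\alpha-\mathrm{Loss}_\pi.$$
At $\Lambda$ they equal $0$, $D$ and $0$. We build a path, stopping at the first $x$ with $U(x)=R(x)$. Before that, we choose the next outcome by the first applicable rule.

1. If $\alpha(x)_\omega>\pi(x)_\omega$ for some $\omega\in W_x$, choose this $\omega$. The lag grows by at least $g$, the slack grows by at most $B$, and the reserve falls by at most $B$.
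2. If $\sigma(x)$ is safe, choose $\omega$ with $U(x\omega)-\pi(x)_\omega\le U(x)$. It exists because $U(x)=\varphi(U(x0),U(x1))$, and it lies in $W_x$. The slack does not grow and the reserve does not fall.
3. Otherwise choose $\omega$ with $U(x\omega)<u(x)+\sigma(x)_\omega$. It lies in $W_x$, and $\pi(x)_\omega<\sigma(x)_\omega$. The new slack is below $B$ and the reserve grows.

Under rules 2 and 3, the minimality of $\pi(x)$ forces $\alpha(x)=\pi(x)$ on $W_x$, so the lag is unchanged.

Since $U$ stays finite along the path, the path stops at some $x$ with $|x|\le n$. The lag never exceeds $b+C$, so rule 1 is used at most $q$ times. At this $x$ we therefore have
$$R(x)\le u(x)+(q+1)B,\qquad M(x)\ge u(x)+D-qB,\qquad F(x)+D\ge u(x)-b+D.$$
By the choice of $D$, this contradicts $R\ge\min(M,F+D)$. □

**The construction.** We use the finite-injury method of Friedberg and Muchnik. List all pairs $(F_i,C_i)$, $i\ge1$, of an upper semicomputable function and a non-negative integer. Each $F_i$ is given as the limit of a computable non-increasing sequence of rational requests $F_i^s$.

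At each stage there are finitely many *levels* $1,\dots,t$. Level $i$ has a rational request $P_i$ and an integer threshold $b_i$, with $b_1=0$. Put $R_i=\min_{h\ge i}P_h$ and $R_{t+1}=+\infty$. We maintain
$$\operatorname{val}R_i>b_i.\tag{3}$$
A level is either open or closed.

- An *open* level has an integer $D_i$ satisfying the bound of Lemma 4 for $b=b_i+1$ and $C=C_i$. It sets $b_{i+1}=b_i+1+D_i$.
- A *closed* level has a frozen request $P_i$ satisfying
$$\operatorname{val}P_i>b_i,\qquad\operatorname{val}\min(F_i^s,P_i+C_i)<0\ \text{ for some }s.\tag{4}$$
It sets $b_{i+1}=b_i+1+Bn$, where $P_i$ is infinite beyond length $n$.

At a closed level, (3) follows from (3) at level $i+1$: use a strategy for $P_i$ during the first $n$ steps and a strategy for $R_{i+1}$ afterwards.

At stage $s$, append an open level with request $+\infty$. Then go through the levels from last to first, producing new minima $R_i'\le R_i$. At a closed level put $R_i'=\min(P_i,R'_{i+1})$. At an open level put $\widetilde R=\min(F_i^s+D_i,R'_{i+1})$, run the following two searches in parallel, and act on the first that succeeds.

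- **Follow.** Verify that $\operatorname{val}\widetilde R>b_i$. Then set $P_i=F_i^s+D_i$ and $R_i'=\widetilde R$.
- **Block.** Find a rational request $P_i\le R_i$ satisfying (4). Then close the level, delete all later levels, and set $R_i'=P_i$.

One of the searches succeeds. Indeed, suppose $\operatorname{val}\widetilde R\le b_i$. As $z$ runs from 0 to $\infty$, the value of $\min(R_i,\widetilde R+z)$ moves continuously from $\operatorname{val}\widetilde R$ to $\operatorname{val}R_i>b_i$. For some $z$ it equals a number $b\in(b_i,b_i+1)$. Apply Lemma 4 to this request, with $M=R'_{i+1}$ and $F=F_i^s$. Rounding the resulting $P$ slightly down to rational values gives (4).

**Verification.** The successive requests $R_1$ are non-increasing and satisfy (3). By (†), there is a superloss process $L$ below all of them.

A level is deleted only when an earlier level closes, and it closes at most once between deletions. By induction, every level eventually becomes permanent and has a final status.

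If level $i$ is finally open, then $L\le F_i+D_i$. If it is finally closed, then $L\le P_i$. In the latter case $F_i$ cannot be a superloss process with $F_i\le L+C_i$, because some strategy would then satisfy
$$\mathrm{Loss}_\alpha\le F_i\le\min(F_i^s,P_i+C_i),$$
contrary to (4). Hence $L$ is minimal.

**Infinitely many minimal processes.** Let the game be non-trivial, and let $K$ be minimal. Order the undominated predictions by their loss on 0, and let $\gamma,\gamma'$ be the first two. Every prediction loses at least $\gamma'_0$ on 0 or at least $\gamma_1$ on 1. As in [KVV01], there is thus a sequence along which $K$ exceeds the average loss of these two constant strategies by at least $gn/2$ at length $n$.

We may therefore assume that $K\not\preceq\mathrm{Loss}_\gamma$. By minimality, no superloss process is $\preceq$ both $K$ and $\mathrm{Loss}_\gamma$.

Given integers $b,C\ge0$, fix a computable rational function between $b+1+\mathrm{Loss}_\gamma$ and $b+2+\mathrm{Loss}_\gamma$. Let $P^s$ equal it up to length $s$ and be infinite beyond. Then $\operatorname{val}P^s>b$. By (†), $\operatorname{val}\min(K^s,P^s+C)<0$ for some $s$, where $K^s$ are the approximations to $K$.

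Consequently a level with $F_i=K$ can be closed as soon as it is appended, since the search for a request satisfying (4) terminates. Given finitely many minimal processes, interleave such levels for each of them and each $C$. The resulting minimal $L$ satisfies $K\not\preceq L$ for each given $K$. It also satisfies $L\not\preceq K$, because $K$ is minimal. Induction completes the proof. □

## Appendix E: Proof of Theorem 4

Relabelling the children of each node computably, we may assume that $\pi$ always predicts the bit 0. Its loss is then $\sharp_1x$, the number of ones in $x$. Suppose that $L$ is minimal and $L\le\sharp_1+C$ for an integer $C$.

For fixed $i\ge0$, the strings $y=0^k1z$ with $k\ge1$ and $|z|=ik$ form a decidable prefix-free set $V_i$. For $y\in V_i$ and $0\le t\le k$, put $L^i(y1^t)=L(y)$. Put $L^i=L+1$ on the other extensions of such $y$, and $L^i=L$ elsewhere. This is a superloss process, obtained by predicting 1 along $y1^k$, and $L^i\le L+1$.

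By minimality there is $D$ such that $L(y1^k)\le L(y)+D$ for all $y\in V_0\cup\dots\cup V_{C+1}$. Fix $k>D$. For such a $y\in V_i$ beginning with $0^k1$, there is a least $t<k$ with $L(y1^{t+1})<L(y1^t)+1$. The prediction at $y1^t$ must be 1, so
$$L(y1^t0)\ge L(y1^t)+1\ge L(y)+t+1.$$
Passing from $y$ to $y1^t0^{k-t}\in V_{i+1}$ therefore increases $L-\sharp_1$ by at least 1. At $0^k1$ this difference is at least $-1$. After $C+2$ such steps it exceeds $C$, a contradiction. □
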